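# Sharp efficiency limits of exponential-polynomial divergence based inspection plans for nondestructive one-shot devices under progressive stress

Claude

*Autonomous unpublished manuscript*

**Abstract.** Failures of nondestructive one-shot devices are seen only at inspections, so the precision of a life test depends on both the inspection plan and the estimator. For a Log-logistic ramp-stress model, Baghel and Mondal proposed minimum exponential-polynomial divergence (EPD) estimation and searched numerically for A-optimal plans. This study determines how far the A-optimality criterion can be lowered when the plan and the tuning parameters are optimized together. Plans are evaluated at a known planning value, the sample size tends to infinity before the number $J$ of inspections does, and the power parameter $\gamma>0$ is fixed. With unlimited test duration, the least excess over continuous monitoring has exact order $J^{-1}$ for the density power divergence (DPD), $J^{-3/2}$ for the Bregman exponential divergence (BED), and $J^{-7/4}$ for EPD. The leading constants are obtained explicitly. The gain over DPD requires the tuning parameter $\alpha$ to tend to $-\infty$. Adding further exponential terms gives the exponents $2-2^{1-m}$, so no fixed number of terms reaches the order $J^{-2}$ attained by maximum likelihood. With limited duration and at least two stress rates, DPD and BED stay bounded away from full efficiency under every plan. EPD then approaches full efficiency if and only if the allocation satisfies an explicit condition. Under equal allocation, this happens exactly when there are two stress rates.

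**Keywords:** Nondestructive one-shot device; Progressive stress; Exponential-polynomial divergence; A-optimality; Inspection times; Lower bound.

## 1. Introduction

Light bulbs, valves and circuit breakers can be checked repeatedly without being destroyed, but a check only reveals whether the unit still works. Such units are called nondestructive one-shot devices (NOSD). Their life tests produce failure counts between inspection times. Since every inspection has a cost, an experimenter needs to know how much precision a given number of inspections can provide.

Robust inference for these counts has mostly relied on the density power divergence (DPD) of Basu et al. [2]; see [3, 4] for step-stress and cyclic-stress tests. Mukherjee et al. [5] proposed the Bregman exponential divergence (BED). Singh et al. [6] combined the two into the exponential-polynomial divergence (EPD), with tuning parameters $(\alpha,\beta,\gamma)$. Baghel and Mondal [1] applied EPD to NOSD under progressive stress. They computed A-optimal plans by particle swarm optimization, with three inspections per group and a grid of tuning parameters. Such a search does not show how much the two additional parameters can gain, or what no choice of them can achieve.

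Two lines of theory are close to this question. The first concerns the choice of a divergence. Recently, Roy et al. [7] found the optimal trade-off between worst-case variance and breakdown point in the generalized alpha-beta family. Their sampling scheme is given and is not optimized. The second concerns optimal grouping for likelihood inference [8, 9, 10], where well-placed cut points lose information of order $J^{-2}$; a recent version for several groups is [11, Theorem 10]. For cells of equal probability, Xu and Berger [12] showed that the squared quantization error of an exponential variable has the larger order $J^{-1}$. We know of no earlier bound for the joint choice of a divergence and an inspection plan.

This study solves the joint problem asymptotically, for fixed $\gamma>0$ and a known planning value. The two choices interact because a Bregman divergence weights each observation according to the probability of its cell. We show that near efficiency forces these weights to be nearly constant. This leaves one usable cell size for DPD, two for BED and three for EPD. When the duration is unlimited, $m$ sizes give an excess variance of exact order $J^{-(2-2^{1-m})}$. The lower bound holds over all plans and all values of $\alpha$ and $\beta$, and a construction matches its leading constant. When the duration is limited, the cells of survivors use up some of the available sizes, and full efficiency may become impossible. The square-root recursion behind the exponents is the one that governs the minimax grid for batched bandits in Perchet et al. [13].

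Section 2 sets up the model, and Section 3 describes the estimators and the criterion. Section 4 gives the sharp bounds for unlimited duration, and Section 5 treats a time constraint. Section 6 applies the results to the numerical setting of [1], and Section 7 concludes. All proofs are in the appendices.

## 2. Progressive stress model

### 2.1. Assumptions

- The $N$ independent units form $k\ge1$ groups with stress rates $0<\nu_1<\dots<\nu_k$. The proportions $N_i/N$ tend to $\pi_i>0$, which are fixed unless stated otherwise.
- As in [1], group $i$ has survival function
$$S_i(t)=\big[1+(a\nu_i^b)^\mu t^{\mu(b+1)}\big]^{-1/(b+1)},\qquad \theta=(a,b,\mu)\in(0,\infty)^3 .$$
- A plan consists of times $0<\tau_{i1}<\dots<\tau_{iJ_i}\le T$ with $\sum_iJ_i\le J$. The value $T=\infty$ means that the duration is unlimited.
- Plans are evaluated at a fixed planning value $\theta$, as in the design problem of [1].

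It is convenient to replace time by $x=1-S_i(t)$, which is uniform on $(0,1)$. A plan divides this interval into *cells*, the last of which holds the survivors. The length $p_{ij}$ of a cell is its probability. Write $\sigma_i=S_i(T)$, with $\sigma_i=0$ if $T=\infty$.

Let $u_i(x)$ be the score under continuous monitoring up to $T$. Thus $u_i$ is the gradient in $\theta$ of the log density for $x<1-\sigma_i$, and equals $\nabla\log S_i(T)$ for larger $x$. The information matrix and the efficient influence function are
$$I=\sum_i\pi_i\int_0^1u_iu_i^{\mathsf T}dx,\qquad \phi_i=I^{-1}u_i .$$
Appendix A shows that $I$ is positive definite, even for $k=1$. A bar denotes averaging over cells, so $\bar u_i$ equals $u_{ij}=\nabla\log p_{ij}$ on cell $j$. The following two numbers measure the influence of very early and very late failures:
$$L_0=\big|I^{-1}\nabla\log\{\mu(b+1)\}\big|,\qquad L_1=\big|I^{-1}\nabla\log\mu\big| .$$

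Here $|\cdot|$ is the Euclidean norm, and $\|f\|^2=\sum_i\pi_i\int_0^1|f_i|^2dx$. We write $x\asymp y$ if $x/y$ is bounded above and away from zero, and $x\ll y$ if $x/y\to0$. Unspecified constants never depend on $J$, the plan, $\alpha$ or $\beta$.

## 3. Exponential-polynomial divergence

Let $\hat p_{ij}$ be the observed cell proportions. The minimum EPD estimator solves [1, Result 1]
$$\sum_{i,j}w(p_{ij})(\hat p_{ij}-p_{ij})u_{ij}=0,\qquad w(p)=\beta pe^{\alpha p}+(1-\beta)(1+\gamma)p^\gamma , \tag{1}$$
where $\alpha\in\mathbb R$ and $\beta\in[0,1]$. We fix $\gamma>0$. Multiplying the weight $w$ by a positive constant does not change the estimator.

We also consider extensions with more tuning parameters. Let $\mathcal W_m$ consist of the sums of $\lfloor m/2\rfloor$ *exponential terms* $Ape^{\alpha p}$ and, if $m$ is odd, one *power term* $Bp^\gamma$. Each exponential term has its own $A$ and $\alpha$. The coefficients are nonnegative and not all zero. Every such weight belongs to the Bregman divergence whose generator has second derivative $w(p)/p$. The classes $\mathcal W_1,\mathcal W_2,\mathcal W_3$ are DPD, BED and EPD, respectively.

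Put $\omega_i(x)=w(p_{ij})/\pi_i$ on cell $j$ of group $i$, and define
$$H=\sum_i\pi_i\int\omega_i\bar u_i\bar u_i^{\mathsf T},\qquad \xi_i=\int\omega_i\bar u_i,\qquad \psi_i=H^{-1}(\omega_i\bar u_i-\xi_i). \tag{2}$$
The maximum likelihood estimator (MLE) corresponds to $\omega_i\equiv1$. The next statement is standard and fixes the criterion.

**Result 1.** *Fix a plan and a weight for which $H$ is nonsingular. Equation (1) has a consistent root $\hat\theta$, and $\sqrt N(\hat\theta-\theta)$ is asymptotically normal with mean zero and covariance $V=\sum_i\pi_i\int\psi_i\psi_i^{\mathsf T}$. Moreover,*
$$\Delta:=\operatorname{Tr}V-\operatorname{Tr}I^{-1}=\|\psi-\phi\|^2=\|\phi-\bar\phi\|^2+\|\psi-\bar\phi\|^2 . \tag{3}$$

*Proof.* See Appendix B.1. ∎

An A-optimal plan minimizes the *excess* $\Delta$. We set $\Delta=\infty$ when $H$ is singular. In the notation of [1], $V=J_{EP}^{-1}\big(\sum_iK^{(i)}_{EP}/\pi_i\big)J_{EP}^{-1}$. The factors $1/\pi_i$ are missing from the appendix of [1]. Under equal allocation this only rescales the criterion.

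### 3.1. Property of robustness

The function $\psi_i$ is the influence of one unit of group $i$. The gross-error sensitivity is therefore $M=\max_i\sup_x|\psi_i(x)|$. An elementary bound in the spirit of Hampel's theory [14] gives the sensitivity that any level of efficiency must cost.

**Result 2.** *Let $T=\infty$ and $L=\max(L_0,L_1)$. There is a constant $C$ such that $M\ge L\log(1/\Delta)-C$ for every plan and weight with nonsingular $H$.*

*Proof.* See Appendix B.1. ∎

## 4. Optimal tuning parameters and inspection times

Let $\Delta_m(J)$ be the infimum of $\Delta$ over all $w\in\mathcal W_m$ and all plans with at most $J$ inspections. To state its leading constant, put
$$\rho_m=2-2^{1-m},\qquad \lambda_l=2^{l-m}\quad(1\le l\le m),$$
$$\varkappa=1+\sum_{n\ge2}\Big\{1-n(n-1)\log^2\frac n{n-1}\Big\}\approx1.0803 .$$
The number $\varkappa$ is the constant for equiprobable quantization of an exponential variable; see [12]. Further, let
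$$r_{li}=\begin{cases}\pi_i,& l\text{ odd},\ l<m,\\ 1,& l\text{ even},\\ \pi_i^{1/\gamma},& l\text{ odd},\ l=m,\end{cases}$$
and define
$$c_0=\varkappa(L_0^2+L_1^2)\sum_i\pi_ir_{1i},\qquad c_m=\sum_i\frac1{r_{mi}},$$
$$c_l=\frac{(L_0+L_1)^2}{12}\Big(\sum_ir_{l+1,i}\sqrt{\pi_i/r_{li}}\Big)^2\qquad(1\le l<m).$$

**Result 3.** *Let $T=\infty$, and fix $\gamma>0$ and $m\ge1$. Then*
$$\lim_{J\to\infty}J^{\rho_m}\Delta_m(J)=C_m:=\Big(\frac{c_0}{\lambda_1}\Big)^{\lambda_1}\prod_{l=1}^m\Big(\frac{\rho_mc_l}{\lambda_l^2}\Big)^{\lambda_l}.$$

*Proof.* The lower bound is proved in Appendix B.3, and the matching construction is in Appendix B.4. ∎

Table 1 displays the first three cases under equal allocation, with $Q=\varkappa(L_0^2+L_1^2)$ and $P=(L_0+L_1)^2/12$.

**Table 1.** Least excess for $T=\infty$ and $\pi_i=1/k$.

| Divergence | Leading term of $\Delta_m(J)$ | Order of $J$ needed for excess $\varepsilon$ |
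|---|---|---|
| DPD | $Q\,k/J$ | $\varepsilon^{-1}$ |
| BED | $Q^{1/2}P^{1/2}(3k/J)^{3/2}$ | $\varepsilon^{-2/3}$ |
| EPD | $\tfrac12Q^{1/4}P^{3/4}(7k/J)^{7/4}$ | $\varepsilon^{-4/7}$ |

The MLE attains $\Delta=O(J^{-2})$, as recalled in Appendix B.2. Hence no class $\mathcal W_m$ matches it.

The asymptotically optimal EPD plan uses cells with probabilities of orders $J^{-7/4}$, $J^{-5/4}$ and $J^{-1}$, placed in this order from each tail towards the centre. The inspections are shared among the three sizes in the ratio $1:2:4$. In group $i$, the three probabilities are, up to rounding, three solutions of $w(p)=\pi_i$ for a suitably scaled weight.

The next result describes the tuning that the gain requires, and shows that further freedom does not improve its order.

**Result 4.** *Let $T=\infty$, and fix $m$.*

*(a) If the parameters $\alpha$ are bounded below, then $\Delta\ge c/J$ for all plans, all such $w\in\mathcal W_m$ and all large $J$. The constant $c>0$ depends on the bound.*

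*(b) Every sequence of plans and EPD weights with $\Delta=O(J^{-7/4})$ has $-\alpha\asymp J^{5/4}\log J$.*

*(c) Suppose that the allocation and $\gamma\ge\gamma_0>0$ are optimized as well, with empty groups deleted. Then $\inf\operatorname{Tr}V-\min_\pi\operatorname{Tr}I^{-1}\asymp J^{-\rho_m}$.*

*(d) The limit in Result 3 is attained along plans and weights with $M=L\log(1/\Delta)+O(1)$.*

*Proof.* See Appendix B.5. ∎

By (a), a fixed grid of tuning parameters cannot improve on the order attained by DPD. By (d) and Result 2, the constructed procedures have the least sensitivity compatible with their efficiency, up to an additive constant.

## 5. Optimal design under a time constraint

The design problem of [1] includes a maximum termination time. The survivors of group $i$ then occupy a cell of probability at least $\sigma_i$, which no inspection can split. The benchmark $I$ already accounts for censoring at $T$, and the MLE still attains $\Delta=O(J^{-2})$. The situation is different for the divergence estimators. Put
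$$R_i=\pi_i\,\sigma_i^{-\gamma}.$$

**Result 5.** *Let $T<\infty$ and $k\ge2$, and fix $\gamma>0$ and the allocation.*

*(a) For DPD, for BED, and for EPD with $\alpha$ bounded below, $\Delta$ is bounded away from zero over all plans and all $J$.*

*(b) For unrestricted EPD, $\Delta_3(J)\to0$ if and only if*
$$R_1=\dots=R_{k-1}\le R_k. \tag{4}$$

*(c) If (4) holds with $R_k=R_1$, then $\Delta_3(J)\asymp J^{-3/2}$. If it holds with $R_k>R_1$, then $\liminf J\Delta_3(J)>0$, and $\Delta_3(J)\asymp J^{-1}$ when $k=2$.*

*Proof.* See Appendix B.6. ∎

Under equal allocation the $R_i$ are strictly increasing. With two stress rates, EPD can therefore approach full efficiency although neither DPD nor BED can. With three or more, none of them can.

## 6. Numerical study

The design study of [1] takes $\theta=(1.6,1.1,2.7)$, stress rates $(3,8,10)$ and $T=1$. Direct evaluation gives
$$(\sigma_1,\sigma_2,\sigma_3)\approx(0.115,\ 0.0289,\ 0.0210).$$
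For the preferred value $\gamma=0.3$, condition (4) requires $\pi_1/\pi_2=(\sigma_1/\sigma_2)^{0.3}\approx1.51$. Any other allocation to the three groups leaves a positive excess, whatever $\alpha$, $\beta$ and the inspection times are. That study uses $\alpha\ge-6$, and on this range Result 5(a) gives a positive excess for every allocation to the three groups.

We do not use the traces tabulated in [1] as a benchmark. By (3) and (A.1) below, every plan in this setting has
$$\operatorname{Tr}V\ge 1/I_{aa}\ge a^2(2b+3)/\mu^2>1.82 .$$
For the allocation $(6,35,25)$, this gives $\operatorname{Tr}V/N>0.027$, or a bound of $0.0025$ if the factors $1/\pi_i$ are omitted. The value $0.000071$ reported there for $\beta=0$, $\gamma=0.3$ is below both bounds.

## 7. Conclusion

For fixed $\gamma>0$ and unlimited duration, the two additional parameters of EPD improve the least excess variance from order $J^{-1}$ to order $J^{-7/4}$, and no plan or tuning does better. Under a time constraint with several stress rates, they make full efficiency approachable exactly under condition (4).

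These results concern the locally optimal, large-sample criterion, with the number of inspections as the resource. The constructions use extreme values of $\alpha$ and depend closely on the planning value. They establish sharpness and are not proposed for small samples. Uncertain planning values, the regime $\gamma\to0$, and the exact order in Result 5(c) when $k\ge3$ and $R_k>R_1$ are not treated here.

## Appendix A. Description of the score

Put $\kappa=1/(b+1)$, $\chi=\mu(b+1)$, $\vartheta_i=\mu\log(a\nu_i^b)$ and
$$y=e^{\vartheta_i}t^\chi=(1-x)^{-1/\kappa}-1.$$
The density is $\kappa\chi t^{-1}y(1+y)^{-\kappa-1}$. For $x<1-\sigma_i$, differentiation gives
$$u_i=v_1(\nabla\vartheta_i-\vartheta_i\nabla\log\chi)+v_2\nabla\log\chi+v_3\nabla\log\kappa,$$
$$v_1=\frac{1-\kappa y}{1+y},\qquad v_2=1+v_1\log y,\qquad v_3=1-\kappa\log(1+y).$$
The three coefficient vectors are linearly independent, and only the first has an $a$-component, namely $\mu/a$. Since $v_1=(1+\kappa)(1-x)^{1/\kappa}-\kappa$ and censoring averages the score,
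$$I_{aa}\le\frac{\mu^2}{a^2}\int_0^1v_1^2dx=\frac{\mu^2}{a^2(2b+3)}. \tag{A.1}$$

A *tail* is a neighbourhood of the endpoint $e=0$ or, when $T=\infty$, of the endpoint $e=1$. In a tail we use the distance $s$ to the endpoint as the coordinate.

**Lemma 1.** *(i) The components of $u_i$ satisfy no nonzero polynomial identity on any subinterval of $(0,1-\sigma_i)$.*

*(ii) In a tail, $\phi_i=\ell_e\log s+O(1)$ and $s\,d\phi_i/ds\to\ell_e$ as $s\to0$, where $|\ell_e|=L_e>0$.*

*(iii) $\inf_x|\phi_i(x)|>0$.*

*Proof.* (i) A polynomial identity in $y,\log y,\log(1+y)$ survives analytic continuation around $0$ and $-1$. It therefore survives adding arbitrary integer multiples of $2\pi\sqrt{-1}$ to the two logarithms separately, so the polynomial is zero. These three functions and $v_1,v_2,v_3$ are rational functions of each other, which proves (i). In particular, each group has positive definite information.

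(ii) As $s=x\to0$, we have $y=(s/\kappa)(1+O(s))$. Hence $v=(0,1,0)\log s+O(1)$ and $s\,dv/ds\to(0,1,0)$. As $s=1-x\to0$, we have $1+y=s^{-1/\kappa}$, and the same statements hold with $(0,1,1)$. Now use $\chi\kappa=\mu$.

(iii) The vector $v$ never vanishes, because $v_1=0$ implies $v_2=1$. It is continuous and diverges in the tails. For finite $T$, the $a$-component of $\nabla\log S_i(T)$ is nonzero. ∎

For an interval $D$ in group $i$, define its *loss*
$$\mathcal L(D)=\min_{c\in\mathbb R^3}\int_D|\phi_i-c|^2=\frac1{2|D|}\iint_{D^2}|\phi_i(x)-\phi_i(x')|^2dx\,dx'.$$
The loss increases with $D$. The quantity $G:=\|\phi-\bar\phi\|^2\le\Delta$ is the sum of $\pi_i\mathcal L(D)$ over all cells.

Let $\Lambda(D)$ be the loss of the function $\log s$. By Lemma 1(ii),
$$\mathcal L(D)/\Lambda(D)\to L_e^2\quad\text{uniformly over }D\subset(0,\varepsilon)\text{ as }\varepsilon\to0. \tag{A.2}$$
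The mean value theorem and direct integration give
$$\frac{p^3}{12(s+p)^2}\le\Lambda\big((s,s+p)\big)\le\frac{p^3}{12s^2},\qquad \sum_{n\ge1}\Lambda\big(((n-1)p,np)\big)=\varkappa p. \tag{A.3}$$

Finally, there are constants $\bar s,C>0$ such that, for $0<p\le s\le\bar s$,
$$\text{cells of length at least }p\text{ cover at most }C\Delta s^2/p^2\text{ of }(0,s). \tag{A.4}$$
Indeed, if such a cell $D$ meets $(0,s)$, then $D'=D\cap(0,2s)$ has length at least $p$. By (A.2) and (A.3),
$$\mathcal L(D)\ge c|D'|^3/s^2\ge cp^2|D'|/s^2.$$
Summing over these cells proves (A.4).

## Appendix B. Proof of Results

### B.1. Proof of Results 1 and 2

At $\hat p=p$, the derivative in $\theta$ of the left side of (1) is $-H$. The implicit function theorem gives a root for which $\hat\theta-\theta$ is the average of $\psi_i(x)$ over the $N$ units, up to $o_P(N^{-1/2})$. The central limit theorem then applies.

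Since $\psi_i$ is constant on cells and $\int u_i=0$, the matrix $\sum_i\pi_i\int\psi_iu_i^{\mathsf T}$ is the identity. Thus $\langle\psi,\phi\rangle=\operatorname{Tr}I^{-1}=\|\phi\|^2$, which gives $\Delta=\|\psi-\phi\|^2$. The last equality in (3) holds because $\phi-\bar\phi$ is orthogonal to functions that are constant on cells.

For Result 2, Lemma 1(ii) gives $|\phi_1|\ge M+1$ on an interval of length at least $ce^{-M/L}$. By (3), $\Delta\ge\pi_1ce^{-M/L}$. ∎

### B.2. Three lemmas

The lemmas concern sequences of plans and weights with $J\to\infty$. The first shows that efficiency forces nearly constant weights, whatever the form of $w$.

**Lemma 2.** *Suppose $\Delta\to0$. Along a subsequence, the weights can be rescaled and numbers $\epsilon_J\to0$ chosen with the following property. Call a cell good if $|\omega_i-1|\le\epsilon_J$ on it, and bad otherwise. Then*
$$\sum_i\int_{\text{bad cells}}|\phi_i|^2=O\big(\min\{\Delta\log J,\ \Delta^{1/2}\}\big).$$

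*Proof.* Rescale $w$ so that $|H|+\max_i|\xi_i|=1$, where $|H|$ is the operator norm. Pass to a subsequence on which $H\to H^0$ and $\xi_i\to\xi_i^0$. By (3), we may also assume that $\psi_i\to\phi_i$ and $\bar u_i\to u_i$ almost everywhere.

By (2), the vector $H\psi_i+\xi_i$ is parallel to $\bar u_i$. Taking limits in their cross product gives
$$(H^0I^{-1}u_i+\xi_i^0)\times u_i=0 .$$
By Lemma 1(i), this holds with an arbitrary vector of $\mathbb R^3$ in place of $u_i$. The linear part gives $\xi_i^0=0$. The quadratic part shows that every vector is an eigenvector of $H^0I^{-1}$, so $H^0=cI$. The normalization and the positivity of $H$ give $c>0$. After dividing $w$ by $c$, we have $H\to I$ and $\xi_i\to0$.

Now $\omega_i\bar\phi_i=I^{-1}H\psi_i+I^{-1}\xi_i$. Consequently, for some $\zeta_J\to0$ and all large $J$,
$$|\omega_i-1|\,|\bar\phi_i|\le2|\psi_i-\bar\phi_i|+\zeta_J(1+|\bar\phi_i|).$$
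Take $\epsilon_J=\max\{\zeta_J^{1/2},(\log J)^{-1/2},\Delta^{1/4}\}$, and consider a point of a bad cell.

If $|\bar\phi_i|<|\phi_i|/2$ there, then $|\phi_i-\bar\phi_i|\ge|\phi_i|/2$. Otherwise Lemma 1(iii) makes the last term of the display at most $\epsilon_J|\bar\phi_i|/2$ for large $J$, so $|\psi_i-\bar\phi_i|\ge\epsilon_J|\phi_i|/8$. By (3), the required integral is $O(\Delta/\epsilon_J^2)$. ∎

Lemmas 1 and 2 have the following consequence.
$$\begin{gathered}\text{Bad cells have total length }O(\min\{\Delta\log J,\Delta^{1/2}\}),\\ \text{and they cover }O(\Delta/\log J)\text{ of }(0,J^{-1/2})\text{ in a tail.}\end{gathered} \tag{B.1}$$

We also need a property of a single term $g$ of the weight. Fix $0<c<C$.
$$\begin{gathered}\text{The set }\{p:c\le g(p)\le C\}\text{ is covered by intervals of bounded endpoint ratio:}\\ \text{one for a power term, and two for an exponential term.}\end{gathered} \tag{B.2}$$
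For a power term this is immediate, uniformly in $B$ and $\gamma\ge\gamma_0$. For an exponential term, $z\mapsto\log g(e^z)$ has derivative $1+\alpha e^z$. This changes sign at most once, and has modulus at least $1/2$ outside an interval of length at most $\log3$. So (B.2) holds uniformly in $A$ and $\alpha$.

**Lemma 3.** *Suppose $w\in\mathcal W_m$ and $\Delta=O(\delta)$, where $0<\delta\le1/J$. Along a subsequence there are lengths $q_1\ll\dots\ll q_r$ of good cells, called scales, such that $r\le m$ and every good length is within a fixed factor of a scale. Moreover, $q_1=O(\delta)$, and*
$$Jq_l\to0\quad\Longrightarrow\quad l<r\ \text{ and }\ q_{l+1}=O\big(\delta+\sqrt{\delta Jq_l}\big). \tag{B.3}$$

*Proof.* For large $J$, a good length $p$ satisfies $\min_i\pi_i/2\le w(p)\le2$. Some term of $w$ is then bounded above and away from zero at $p$. By (B.2), the good lengths lie in at most $m$ intervals of bounded endpoint ratio. Choose a good length from each interval that contains one. Pass to a subsequence on which all their ratios converge in $[0,\infty]$, and merge comparable lengths. This gives the scales.

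Let $K$ be a large constant, and let $K\delta\le s\le\bar s$. For large $J$, each of the following families covers at most a quarter of $(0,s)$:

- The bad cells, by (B.1). Use its second bound if $s\le J^{-1/2}$, and its first bound otherwise.
- The cells shorter than $s/(8J)$, since a group has at most $J+1$ cells.
- The cells of length at least $\sqrt{K\delta s}$, by (A.4).

Hence some good length lies in $[s/(8J),\sqrt{K\delta s}]$. Taking $s=K\delta$ gives $q_1=O(\delta)$.

If $Jq_l\to0$, take $s=K\delta+K'Jq_l$. The resulting good length exceeds $K'q_l/8$. For a large constant $K'$, it must belong to a later scale, and (B.3) follows. ∎

For any $n\ge1$, Lemma 3 implies that
$$\Delta=o(J^{-\rho_n})\ \text{ forces at least }n+1\text{ scales that tend to zero.} \tag{B.4}$$
To see this, take $\delta=\Delta$. Induction with (B.3) gives $q_l=O(\delta J^{1-2^{1-l}})$ for $l\le n+1$, because $Jq_l=O(\delta J^{\rho_l})\to0$ for $l\le n$.

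The last lemma is used for the upper bounds.

**Lemma 4.** *If $G\to0$ and $\epsilon=\max_i\sup_x|\omega_i-1|\to0$, then*
$$|\psi_i-\bar\phi_i|\le C(\epsilon+G)(1+|\bar\phi_i|),\qquad \Delta=G+O(\epsilon^2+G^2).$$

*Proof.* We have
$$I-\sum_i\pi_i\int\bar u_i\bar u_i^{\mathsf T}=\sum_i\pi_i\int(u_i-\bar u_i)(u_i-\bar u_i)^{\mathsf T}=O(G).$$
Thus $H=I+O(\epsilon+G)$. Also $\xi_i=\int(\omega_i-1)\bar u_i=O(\epsilon)$. Substitute these estimates in (2) and (3). ∎

For the MLE, cut each tail at $s=\bar s(j/n)^4$, $1\le j\le n$, and divide the rest of $(0,1-\sigma_i)$ into $n$ equal cells. By (A.2) and (A.3), the $j$th tail cell has loss $O(jn^{-4})$. Each remaining cell has loss $O(n^{-3})$. Lemma 4 with $\epsilon=0$ gives the classical bound $\Delta=O(J^{-2})$.

### B.3. Proof of Result 3: lower bound

Put
$$\delta=J^{-\rho_m},\qquad d_l=\delta J^{1-2^{1-l}},\qquad s_l=Jd_l .$$
Then $d_1=\delta$, $d_{l+1}^2=\delta s_l$ and $d_m=1/J$. Each ratio $d_{l+1}/d_l$ is a positive power of $J$.

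Consider any sequence along which $\Delta/\delta$ has a finite limit. We show that this limit is at least $C_m$, passing to subsequences freely.

*Step 1: the scales.* Induction with Lemma 3 gives $r=m$ and $q_l=O(d_l)$. Suppose that $q_l=o(d_l)$ for some $l$ along a subsequence. Then (B.3) carries this relation up to $Jq_m\to0$, which forces $r>m$. Hence $q_l\asymp d_l$ for every $l$. Say that a good cell has *type* $l$ if its length is comparable to $d_l$.

*Step 2: the cell lengths.* We may assume that $g(q_l)$ converges for each term $g$ and each $l$. Call $g$ *active* at $l$ if the limit is positive. Each of the $m$ scales has an active term. By (B.2), an exponential term is active at no more than two scales, and a power term at no more than one. These capacities add up to $m$. Thus all of them are used, and each scale has exactly one active term.

Suppose that $g(p)=Ape^{\alpha p}$ is active at $l<l'$. Then
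$$\alpha(q_{l'}-q_l)=-\log(q_{l'}/q_l)+O(1),\qquad\text{so}\qquad -\alpha\asymp(\log J)/d_{l'} . \tag{B.5}$$
It follows that $g(p)\sim Ap$ uniformly on types below $l'$, with $A\asymp1/d_l$. So $g\to0$ on types below $l$. It would diverge on a type strictly between $l$ and $l'$, and therefore $l'=l+1$. By (B.5), $g\to0$ uniformly on types above $l'$ as well.

A power term tends to zero below its active scale and diverges above it, so it must be active at $m$. The exponential terms consequently occupy the pairs $(1,2),(3,4),\dots$.

On a good cell of group $i$, the active term is now known to tend to $\pi_i$. There are three cases.

- For odd $l<m$, we obtain $p\sim\pi_i/A$.
- For even $l$, the relation $g(p)\asymp g(q_l)$ gives $\alpha(p-q_l)=O(1)$. By (B.5), $p\sim q_l$.
- For odd $l=m$, we obtain $p\sim(\pi_i/B)^{1/\gamma}$.

Along a subsequence, there are therefore constants $\eta_l\in(0,\infty)$ such that, uniformly,
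$$\text{cells of type }l\text{ in group }i\text{ have length }(1+o(1))\,\eta_lr_{li}d_l. \tag{B.6}$$

*Step 3: the cell counts.* Assign each cell to the endpoint nearer its midpoint. We may assume that the number of type $l$ cells of group $i$ assigned to $e$, divided by $J$, tends to a limit $z_{lie}$. Put $z_l=\sum_{i,e}z_{lie}$.

There are at most $J+k$ cells. The bad cells and the types below $m$ have total length $o(1)$, so type $m$ covers $1-o(1)$ of each group. Hence
$$\sum_{l=1}^mz_l\le1,\qquad z_m=c_m/\eta_m. \tag{B.7}$$

*Step 4: the loss from type 1.* Fix a tail $(i,e)$ and a large constant $R$. By (B.1), bad cells cover $o(\delta)$ of $(0,R\delta)$.

No cell of type 2 or higher meets this interval. Such a cell has length at least $cd_2$, and would cover at least $cd_2-R\delta\gg\delta$ of $(0,cd_2)$. This contradicts (A.4) with $p=s=cd_2$.

Since $R$ is arbitrary, for each fixed $n$ the $n$th type 1 cell from the endpoint has endpoints $(n-1+o(1))\eta_1r_{1i}\delta$ and $(n+o(1))\eta_1r_{1i}\delta$. The function $\Lambda$ is continuous and homogeneous of degree one in the endpoints. Apply (A.2) to the first $n$ cells, let $n\to\infty$ using (A.3), and sum over tails. Type 1 contributes at least $(c_0\eta_1-o(1))\delta$ to $G$.

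*Step 5: the loss from type $l+1$, for $1\le l<m$.* Consider the window $(0,Rs_l)$ in the tail $(i,e)$. Its length tends to zero. The other cells cover the following amounts of it.

- Bad cells cover $O(\delta\log J)=o(s_l)$.
- Types below $l$, if there are any, cover $O(Jd_{l-1})=o(s_l)$.
- Types above $l+1$, if there are any, cover $O(\delta+\delta s_l^2/d_{l+2}^2)=o(s_l)$. This follows from (A.4) with $p=\min(cd_{l+2},Rs_l)$ and from $\delta s_l=d_{l+1}^2$.
- Type $l$ covers at most $(t+o(1))s_l$, where $t=z_{lie}\eta_lr_{li}$.

So type $l+1$ covers all but at most $(t+o(1))s_l$ of the window. Its cells have length asymptotic to $p=\eta_{l+1}r_{l+1,i}d_{l+1}=o(s_l)$. By (A.3), each such cell $D$ satisfies
$$\Lambda(D)\ge(1-o(1))\frac{p^2}{12}\int_D\frac{ds}{(s+2p)^2}.$$
The integrand is decreasing, so the total is smallest when the uncovered set lies at the start of the window. By (A.2), the contribution of these cells to $G/\delta$ has lower limit at least
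$$\frac{\pi_iL_e^2\,\eta_{l+1}^2r_{l+1,i}^2}{12}\Big(\frac1t-\frac1R\Big).$$
In particular $t>0$, because $G/\delta$ is bounded.

Let $R\to\infty$ and sum over tails. The Cauchy–Schwarz inequality gives
$$\frac{\eta_{l+1}^2}{12\eta_l}\sum_{i,e}\frac{\pi_iL_e^2r_{l+1,i}^2}{r_{li}z_{lie}}\ \ge\ \frac{c_l\eta_{l+1}^2}{\eta_lz_l}. \tag{B.8}$$
Equality holds when $z_{lie}$ is proportional to $L_er_{l+1,i}\sqrt{\pi_i/r_{li}}$.

*Step 6: optimization.* Steps 4 and 5 count disjoint families of cells. Therefore
$$\lim\frac\Delta\delta\ \ge\ F:=c_0\eta_1+\sum_{l=1}^{m-1}\frac{c_l\eta_{l+1}^2}{\eta_lz_l}.$$
Apply the weighted arithmetic–geometric mean inequality, with weight $\lambda_1$ for the first term and $\lambda_l$ for the $l$th summand. These weights add up to one. The variables $\eta_1,\dots,\eta_{m-1}$ cancel, and $\eta_m=c_m/z_m$ remains to the first power. Thus
$$F\ge\Big(\frac{c_0}{\lambda_1}\Big)^{\lambda_1}\prod_{l=1}^m\Big(\frac{c_l}{\lambda_lz_l}\Big)^{\lambda_l}\ge C_m .$$
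The last step uses (B.7) and $\sum_{l=1}^m\lambda_l=\rho_m$: the product $\prod_l z_l^{\lambda_l}$ is largest at $z_l=\lambda_l/\rho_m$. ∎

### B.4. Proof of Result 3: construction

Choose $z_l=\lambda_l/\rho_m$ and $\eta_m=c_m/z_m$. Define $\eta_{m-1},\dots,\eta_1$ successively by
$$\frac{c_l\eta_{l+1}^2}{\eta_lz_l}=\lambda_lC_m.$$
The weighted geometric mean in Step 6 equals $C_m$, so also $c_0\eta_1=\lambda_1C_m$. Hence $F=C_m$. Choose the $z_{lie}$ to give equality in (B.8), and put $h_l=\eta_ld_l$.

*The weight.* Define $w\in\mathcal W_m$ by
$$w(p)=\sum_{l<m,\ l\text{ odd}}g_l(p)+\mathbf 1_{\{m\text{ odd}\}}\Big(\frac p{h_m}\Big)^\gamma,\qquad g_l(p)=\frac p{h_l}\Big(\frac{h_l}{h_{l+1}}\Big)^{p/h_{l+1}}. \tag{B.9}$$
For fixed $t>0$ we have $g_l(th_l)\to t$. Also $g_l(th_{l+1})=t(h_{l+1}/h_l)^{1-t}$, which diverges for $t<1$ and tends to zero for $t>1$. The term $g_l$ tends to zero on earlier scales, and does so faster than any power of $J$ on later scales. The power term tends to zero on scales below $m$. By the intermediate value theorem, there are lengths
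$$p^*_{li}\sim h_lr_{li}\qquad\text{with}\qquad w(p^*_{li})=\pi_i .$$

*The plan.* Starting from endpoint $e$ of group $i$, lay down $\lfloor z_{lie}J\rfloor$ cells of length $p^*_{li}$, successively for $l=1,\dots,m-1$. The remaining middle interval has length $1-o(1)$. Divide it into equal cells of length $p^*_{mi}(1+O(1/J))$. The plan has $(1+o(1))J$ cells, and a cut point $x$ gives the inspection time $S_i^{-1}(1-x)$.

*The excess.* On cells of types below $m$, we have $\omega_i=1$. On the middle cells, rounding changes the active term by a factor $1+O(J^{-1}\log J)$, and the other terms are $O(J^{-2})$. Thus $\epsilon=O(J^{-1}\log J)$ in Lemma 4, and $\epsilon^2=o(\delta)$.

All cells have length $O(1/J)$. For fixed $\varepsilon>0$, the cells not contained within distance $\varepsilon$ of an endpoint therefore have total loss $O(J^{-2})=o(\delta)$.

For the other cells, use (A.2) and let $\varepsilon\to0$. By (A.3), the type 1 cells of a tail have total $\Lambda$ at most $(1+o(1))\varkappa h_1r_{1i}$. The type $l+1$ cells have length $p\sim h_{l+1}r_{l+1,i}$ and begin at $s\sim Jz_{lie}h_lr_{li}\gg p$. By (A.3), their total $\Lambda$ is at most
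$$\sum_{n\ge0}\frac{p^3}{12(s+np)^2}\le\frac{p^2}{12(s-p)}.$$
Summing over tails and using equality in (B.8) gives $G\le(F+o(1))\delta$. Lemma 4 now yields $\Delta\le(C_m+o(1))J^{-\rho_m}$.

Finally, running the construction with a suitable $J'\sim J$ keeps the number of inspections at most $J$ without changing the leading term. ∎

### B.5. Proof of Result 4

(a) Suppose that all $\alpha\ge-\alpha_0$, where $\alpha_0\ge0$. Then
$$w(tp)\ge\min(te^{-\alpha_0},t^\gamma)\,w(p)\qquad(p\le tp\le1).$$
So there can be only one scale, and (B.4) excludes $\Delta=o(1/J)$ along any subsequence.

(b) Every subsequence has a further subsequence on which (B.5) holds with $m=3$, $l'=2$ and $d_2=J^{-5/4}$.

(c) Each group has positive definite information, so $\operatorname{Tr}I^{-1}$ is continuous on the closed simplex of allocations. For the upper bound, apply Result 3 to a minimizing allocation.

If the lower bound failed, some sequence would have $\Delta=o(J^{-\rho_m})$, with $\Delta$ computed at its own allocation. Pass to a subsequence on which the allocations converge, and choose a group $i$ with positive limiting proportion. The matrices $I$ converge to a positive definite limit, so the estimates of Appendix A are uniform along the sequence.

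The proofs of Lemmas 2 and 3 apply to the cells of this group alone. They need only $H\psi_i+\xi_i=\omega_i\bar u_i$, the positivity of $H$, the contribution of group $i$ to (3), and (B.2), which is uniform in $\gamma\ge\gamma_0$. Then (B.4) gives $m+1$ scales, a contradiction.

(d) In Appendix B.4, every cell has length at least $c\delta$. Averaging Lemma 1(ii) over a cell gives $|\bar\phi_i|\le L\log(1/\delta)+O(1)$. Lemma 4 gives $|\psi_i-\bar\phi_i|=O(J^{-1}\log^2J)$. Since $\Delta\asymp\delta$, we obtain $M\le L\log(1/\Delta)+O(1)$. Result 2 is the reverse inequality. ∎

### B.6. Proof of Result 5

Write $w(p)=g(p)+Bp^\gamma$ with $g(p)=Ape^{\alpha p}$. Note that $\sigma_1>\dots>\sigma_k>0$.

*Necessity.* Suppose that $\Delta\to0$ along a sequence. Since $J$ is only an upper bound on the number of inspections, we may assume $J\to\infty$. Rescale the weights as in Lemma 2.

By Lemma 1(i), every fixed subinterval of $(0,1-\sigma_i)$ has positive loss. Hence the last cell of group $i$ has length $p_i\to\sigma_i$, and all other cell lengths tend to zero uniformly. By (B.1), the last cells are eventually good, and there is also a good length $q\to0$.

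Thus $w(p_i)\to\pi_i$, so $B$ and $g(p_k)$ are bounded. It follows that $Bq^\gamma\to0$ and $g(q)\asymp1$. Comparing $g(p_k)$ with $g(q)$ gives $e^{\alpha(p_k-q)}=O(q)$, so $\alpha\to-\infty$. For $i<k$, we then have $g(p_i)/g(p_k)\to0$. Therefore
$$B\to R_i\quad(i<k),\qquad g(p_k)\to(R_k-R_1)\sigma_k^\gamma\ge0 . \tag{B.10}$$
This proves that (4) is necessary. It also shows that eventually $A>0$ and $B>0$, with $\alpha\to-\infty$, which proves (a).

*Lower bounds in (c).* Since $B$ is bounded, $g\asymp1$ at every scale that tends to zero. If $\Delta=o(J^{-3/2})$, then (B.4) gives three such scales, contradicting (B.2).

If $R_k>R_1$ and $\Delta=o(1/J)$, then (B.4) gives two such scales. By (B.10), $g\asymp1$ also at $p_k\asymp1$. This again contradicts (B.2).

*Construction when $R_1=\dots=R_k$.* Put $h_1=J^{-3/2}$ and $h_2=J^{-1}$. Take $w(p)=g_1(p)+R_1p^\gamma$, with $g_1$ as in (B.9). The power term tends to zero on both scales, so $w(p)=\pi_i$ has roots $p^*_{1i}\sim\pi_ih_1$ and $p^*_{2i}\sim h_2$.

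In group $i$, start from $0$ with $J$ cells of length $p^*_{1i}$. Fill the rest of $(0,1-\sigma_i)$ with equal cells of length $p^*_{2i}(1+O(1/J))$, so that the last inspection is at $T$.

The survivor cell has zero loss, and $w(\sigma_i)=\pi_i+O(J^{-2})$. As in Appendix B.4,
$$\epsilon=O(J^{-1}\log J),\qquad G=O\big(h_1+h_2^2/(Jh_1)\big)=O(J^{-3/2}).$$
Lemma 4 gives $\Delta=O(J^{-3/2})$ with $O(J)$ inspections.

*Construction when $R_1=\dots=R_{k-1}<R_k$.* Take $w(p)=Jpe^{\alpha p}+Bp^\gamma$. For $B$ in a small closed neighbourhood of $R_1$ inside $(0,R_k)$, define $\alpha=\alpha(B)$ by $w(\sigma_k)=\pi_k$. This function is continuous, and $\alpha=-\sigma_k^{-1}\log J+O(1)$ uniformly in $B$.

For $i<k$, the exponential term at $\sigma_i$ is $O(J^{1-\sigma_i/\sigma_k})=o(1)$. The intermediate value theorem therefore gives $B\to R_1$ with $w(\sigma_1)=\pi_1$. Then $w(\sigma_i)\to\pi_i$ for every $i$, with equality for $i=1$ and $i=k$.

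Since $w(t/J)\to t$ for fixed $t>0$, the equation $w(p)=\pi_i$ has a root $p_i^*\sim\pi_i/J$. Divide $(0,1-\sigma_i)$ into equal cells of length $p_i^*(1+O(1/J))$. On these cells $\omega_i=1+O(1/J)$, and (A.2) and (A.3) give $G=O(1/J)$.

The plan uses $O(J)$ inspections, and Lemma 4 gives $\Delta\to0$. When $k=2$, both survivor cells have $\omega_i=1$, so $\Delta=O(1/J)$. Rescaling $J$ by a constant in the two constructions completes the proof of (b) and (c). ∎
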